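# No Finite Set of Rewriting Rules Generates All Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Borzechowski, Doolittle and Weber showed that every Unique Sink Orientation (USO) of the $n$-cube can be generated by string rewriting. Their proof uses a rule that is tailored to the target USO and writes $n-1$ digits at once. We ask whether many small rules can do the work of one large rule, and show that they cannot. For every sufficiently large $n$, some $n$-dimensional USO cannot be reached from lower-dimensional USOs by any sequence of rules writing at most $n-2$ digits each. This holds for all rules that are valid on every input USO, even if they read arbitrarily many digits and use arbitrary vertex labels. We also give an efficiently checkable characterization of these multi-dimensional rules. The situation changes if one rule may be undone: four fixed rules writing at most three digits, together with the partially defined inverse of a fifth, generate every USO.

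## 1 Introduction

An orientation of the hypercube graph is a Unique Sink Orientation (USO) if each non-empty face has exactly one sink. Szabó and Welzl [13] introduced USOs as a common abstraction of several optimization problems, among them linear programming and the P-matrix linear complementarity problem. The $n$-cube has $n^{\Theta(2^n)}$ USOs [9], and most of what we know about concrete examples comes from a handful of constructions.

**Known Construction Methods.** The classical tools are the product construction and the hypervertex replacement of Schurr and Szabó [12], and the phase flips of Schurr [11] (see also [2]). The last two are conditional: whether they can be applied depends on the USO at hand.

Borzechowski, Doolittle and Weber [1] developed an unconditional method from the block substitutions with which Lagarias and Shor [7] disproved Keller's conjecture. They encode a USO as a set of strings over $\{0,1,2,3\}$. A *generalized rewriting rule* replaces one digit of every string by a list of strings of length $d$, and turns every USO into a USO. We call $d$ the *width* of the rule. The universality theorem of [1] says that every $n$-dimensional USO is the output of a rule of width $n-1$ applied to a $2$-dimensional USO. Mackey's counterexample to Keller's conjecture [8] uses a more general rule, which reads two digits at once. Finding good validity conditions for such rules is left open in [1].

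The rule in the universality theorem is as large as the USO it produces. It is therefore natural to look for a universal *finite* set of rules, like a universal set of logic gates, or at least for rules of slowly growing width. Counting does not rule this out, since a sequence of rules may be arbitrarily long, pass through arbitrarily high dimensions, and use new labels in each step. The only limitation of rewriting rules that we know of is [1, Lemma 20], which concerns flippable edges under rules without labels.

**Results.** We consider *local rules*. These read any number of digits, may use labels, and are only required to turn every USO into a USO.

1. Local rules are exactly the rules that pull tilings back along a map between discrete tori. Their validity can be checked in time polynomial in the size of the rule (Theorem 6). This answers the question on multi-dimensional rewriting in [1].
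2. For every sufficiently large $n$, the smallest width with which local rules generate all $n$-dimensional USOs from lower-dimensional ones is exactly $n-1$ (Theorem 11 and Corollary 12). Thus the width in the universality theorem is optimal, and no finite set of local rules is universal. This is our main result.
3. Four fixed local rules of width at most $3$ generate exactly the USOs in which every upwards edge is flippable. There are $n^{\Theta(2^n)}$ of these in dimension $n$. If one more fixed rule may be undone whenever the current USO is an output of it, then all USOs are generated (Theorem 20).

**Discussion.** The third result shows that small rules already generate very many USOs, so the obstruction has to be structural. A rule of width $n-2$ leaves just two dimensions untouched, and there are only twelve $2$-dimensional USOs. We construct a USO in which any two dimensions nevertheless carry enough information to force the rule to act trivially on all the others.

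The lower bound is a worst-case statement, and we do not optimize the dimension from which it holds. It does not apply to sequences that also use conditional operations.

**Remarks.** Viewing tilings as partitions of a finite box is standard, see for example [3, 5]. In the physical theory known as boxworld, our points and tiles appear as the deterministic states and the extremal effects. Gross, Müller, Colbeck and Dahlsten [4] proved that all reversible transformations of this theory are trivial. Section 3.2 is similar in spirit, but our maps need not be invertible.

The three-variable gate in Section 5 is a total version of the Berry–Plotkin function. Lemma 21 is modelled on the known fact that this function defines all stable first-order Boolean functions in the language PCF, see [10]. The underlying subcube partition, and the decomposition of a partition along its facets, also appear in the work of Filmus et al. [3].

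**Paper Structure.** Section 2 fixes notation. In Section 3 we characterize local rules and study the associated maps. Section 4 contains the lower bound, and Section 5 the finite generating system. Section 6 lists open questions.

## 2 Background

### 2.1 Unique Sink Orientations

We follow the conventions of [1]. For a finite set $M$ of dimensions, $Q_M$ is the cube with vertex set $\{0,1\}^M$, and $Q_n=Q_{[n]}$. We write $|v|$ for the number of ones of a vertex $v$. An orientation is a function $O$ with $O(v)_i=1$ if the $i$-edge at $v$ points *upwards*, that is, towards its endpoint with $i$-th coordinate $1$. Otherwise $O(v)_i=0$. An orientation is *uniform* if $O$ is constant, and *canonical* if $O=0$.

**Theorem 1** (Szabó–Welzl Condition [13]). *An orientation $O$ is a USO if and only if for any two distinct vertices $v,w$ there is a dimension $i$ with $v_i\ne w_i$ and $O(v)_i=O(w)_i$.*

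We use three known facts.

- *Product construction* [12]. If $O$ is a USO of $Q_k$ and $O_v$ is a USO of $Q_d$ for each vertex $v$ of $Q_k$, then $(v,w)\mapsto (O(v),O_v(w))$ is a USO.
- *Hypervertex replacement* [12], in a special case. A face of the canonical orientation can be reoriented by any USO, and the result is a USO.
- *Flippable edges* [11]. Reversing a single edge $\{v,w\}$ of a USO gives a USO if and only if $O(v)=O(w)$. Such an edge is called *flippable*.

### 2.2 Strings and Tiles

Let $\Sigma=\{0,1,2,3\}$. An orientation is encoded by the set of strings $(2v_i+O(v)_i)_i$, one for each vertex $v$.

Let $\Omega=\{0,1\}^2$, and write its elements as $z=(z(0),z(1))$. To the digit $2v+o$, where $v,o\in\{0,1\}$, we assign the set
$$[2v+o]=\{z\in\Omega \mid z(o)=v\}.$$
The *tile* of $u\in\Sigma^n$ is $[u]=[u_1]\times\dots\times[u_n]\subseteq\Omega^n$. For a set $S$ of strings, $[S]$ is the union of its tiles. Two tiles are disjoint exactly if their strings differ by $2$ in some coordinate.

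If we list $\Omega$ cyclically as $01,00,10,11$, these are the tiles of a $4\mathbb Z^n$-periodic cube tiling. The correspondence between USOs and tilings thus takes the following form.

**Lemma 2** ([1, Lemmas 12 and 13]). *A set $K\subseteq\Sigma^n$ encodes a USO if and only if its tiles partition $\Omega^n$.*

We identify a USO with its set of strings. We also identify a vertex $v$ with the point $(v_iv_i)_i\in\{00,11\}^n$. In every USO, this point lies in the tile of $v$.

**Observation 3.** *In a USO, a subset $S$ can be replaced by any set of strings whose tiles partition $[S]$. In particular, suppose that USOs $K_1,\dots,K_m$ agree with the canonical orientation outside pairwise disjoint vertex sets $W_1,\dots,W_m$, respectively. Then there is a USO that agrees with $K_r$ on $W_r$ for each $r$ and is canonical elsewhere.*

For the second statement, note that the tiles of $K_r$ on $W_r$ cover the same set as the canonical tiles on $W_r$, because all other tiles coincide.

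A *symmetry* of $\Omega$ is one of the eight bijections generated by exchanging the two bits and by negating one of them. Symmetries permute the four sets $[0],\dots,[3]$ and map pairs of complementary points to such pairs. Applied to one dimension of a USO, they are the compositions of flipping, mirroring and the partial swap of [1]. In particular, *flipping* exchanges the two bits and reverses all edges of the dimension. *Mirroring* negates both bits and exchanges the two facets without changing the values of $O$.

**Definition 4.** A map $E:\Omega^n\to\Omega^N$ is an *embedding* if there are an injection $\sigma:[n]\to[N]$ and symmetries $\gamma_i$ such that $E(z)_{\sigma(i)}=\gamma_i(z_i)$ and all other coordinates of $E$ are constant. A USO $L$ *contains* a USO $K$ if some embedding maps every tile of $K$ into a tile of $L$.

Every USO contains itself, and no USO contains one of larger dimension.

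## 3 Local Rewriting Rules

**Definition 5.** A *rule* of type $(\ell,d)$ assigns to each $u\in\Sigma^\ell$ a non-empty family $\mathcal S^{(u)}$ of subsets of $\Sigma^d$, called *lists*. Its *width* is $d$.

To *apply* the rule to a USO, choose $\ell$ of its dimensions and write each string as $ur$, where $u$ consists of the digits in these dimensions. Separately for each string, pick a list $S\in\mathcal S^{(u)}$ and replace $ur$ by the strings $sr$ with $s\in S$. Dimensions may be reordered freely.

The rule is a *local rule* if the output is a USO for every input USO and all choices.

The choice of a list plays the role of the vertex label in [1]. For $\ell=1$ we obtain the generalized rewriting rules, and for $\ell=0$ the product construction. If $\mathcal S^{(u)}$ has only one member, we call it $S^{(u)}$.

### 3.1 Rules as Maps

**Theorem 6.** *For a rule of type $(\ell,d)$, the following are equivalent.*

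*(a) It is a local rule.*

*(b) It satisfies three conditions:*

- *(i) The tiles of each list are pairwise disjoint.*
- *(ii) If $[u]\cap[u']=\emptyset$, then $[S]\cap[S']=\emptyset$ for all $S\in\mathcal S^{(u)}$ and $S'\in\mathcal S^{(u')}$.*
- *(iii) All lists in $\mathcal S^{(u)}$ have the same size $c_u$, and $\sum_{u\in U}c_u=2^d$ for each of the $2^\ell$ uniform USOs $U\subseteq\Sigma^\ell$.*

*(c) There is a map $G:\Omega^d\to\Omega^\ell$ such that, for every $u$, the tiles of each list in $\mathcal S^{(u)}$ partition $G^{-1}([u])$.*

Condition (b) can be checked in time polynomial in the size of the table of lists. It requires no knowledge of the set of all $\ell$-dimensional USOs.

*Proof.* (a)⇒(b). Take an $\ell$-dimensional USO $U$ and pick one list for each $u\in U$. By (a), the union of these lists is a USO.

The picked lists are also pairwise disjoint. Suppose that $s$ lies in the lists picked for two different strings $u$ and $u'$. Apply the rule to the product
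$$\{u0,u2\}\cup\{w1,w3\mid w\in U\setminus\{u\}\}.$$
With the same choices, the output contains $s0$ and $s1$. Their tiles intersect, contradicting (a).

Every string lies in a uniform USO, so (i) and (iii) follow. Two strings that differ by $2$ in coordinate $k$ also lie in a common USO, namely one with all $k$-edges oriented the same way and two uniform $k$-facets. This gives (ii).

(b)⇒(c). Pick one list $S$ for each string of a uniform USO. The sets $[S]$ are disjoint and have $2^d\cdot2^d$ points in total, so they partition $\Omega^d$. Changing a single pick shows that $X_u:=[S]$ is the same for all $S\in\mathcal S^{(u)}$.

Fix $z\in\Omega^d$. For each $o\in\{0,1\}^\ell$ there is exactly one vertex $v(o)$ with $z\in X_{2v(o)+o}$. If $o_k=o'_k$, then $v(o)_k=v(o')_k$ by (ii). We can therefore define $G(z)$ by $G(z)_k(o_k)=v(o)_k$. Then $z\in X_u$ if and only if $G(z)\in[u]$.

(c)⇒(a). The tiles produced from $ur$ partition $(G\times\mathrm{id})^{-1}([ur])$. The preimages of the parts of a partition are disjoint and cover the domain, so Lemma 2 applies. ∎

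In particular, $G\times\mathrm{id}$ maps every tile of the output into a tile of the input.

**Example 7.** The *identification rule* has type $(2,1)$ and the lists
$$S^{(00)}=S^{(01)}=S^{(10)}=\{0\},\qquad S^{(22)}=S^{(21)}=S^{(12)}=\{2\},\qquad S^{(11)}=\{1,3\}.$$
All other lists are empty. It is a local rule, with the map $G(z)=\big((z(0),0),(z(0),0)\big)$.

### 3.2 Admissible Maps

We call a map $G:\Omega^d\to\Omega^\ell$ *admissible* if the preimage of every tile is a disjoint, possibly empty, union of tiles. The maps of local rules and all embeddings are admissible. So are compositions and products of admissible maps.

For $o\in\{0,1\}^\ell$, let $G^o(z)=(G(z)_k(o_k))_{k\in[\ell]}$. The level sets of $G^o$ are the preimages of the tiles of a uniform USO. If $G$ is admissible, $G^o$ is therefore constant on each tile of some USO.

A *line* of dimension $i$ is a set of four points obtained by fixing all coordinates except $z_i$. A *plane* is obtained by fixing all coordinates except two. It contains eight lines, which we call rows and columns.

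**Lemma 8.** *Let $G$ be admissible and let $\Lambda$ be a line. On $\Lambda$, each of the $2\ell$ output bits of $G$ depends on at most one of the two free input bits. If $G$ is injective on $\Lambda$, then it maps $\Lambda$ onto a line by a symmetry.*

*Proof.* The tiles of a USO cut $\Lambda$ into two halves according to one of the free bits. Each $G^o$ therefore depends on at most one free bit, which proves the first claim.

Two output bits in different coordinates occur in a common $G^o$, so they cannot depend on different free bits. If $G$ is injective on $\Lambda$, each free bit has an output bit depending on it. These two output bits must form one coordinate, and all other output bits must be constant. ∎

**Lemma 9.** *Let $G$ be admissible and injective on each line of a plane. Then parallel lines of the plane are mapped to lines of the same dimension. If rows and columns are mapped to different dimensions, the restriction of $G$ to the plane is an embedding.*

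*Proof.* By Lemma 8, all eight lines are mapped onto lines. Fix a point $z$ of the plane. For a point $z'$ in another row and another column, let $r$ and $c$ be its projections to the row and the column of $z$. Then $G(z')$ differs from each of $G(r)$ and $G(c)$ in exactly one coordinate.

Suppose first that we can choose $z$ so that its row and column have the same image $\Lambda$. Then $G(z')\in\Lambda$ whenever $G(r)\neq G(c)$. The image of every row thus has at least two points in $\Lambda$, and so it equals $\Lambda$. Hence all eight lines are mapped onto $\Lambda$.

Otherwise, the images of any row and any column meet in exactly one point and have different dimensions. Now $G(r)$ and $G(c)$ differ in two coordinates. So $G(z')$ is either $G(z)$ or the fourth corner of the rectangle spanned by $G(r),G(z),G(c)$. The first option is impossible, since $z$ and $z'$ lie on the row and the column through $r$. Hence $G$ is the embedding determined by its values on the row and the column of $z$. ∎

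**Lemma 10.** *If an admissible map $G:\Omega^d\to\Omega^\ell$ agrees with an embedding $E$ on all points with at most two coordinates different from $00$, then $G=E$.*

*Proof.* After reordering the target coordinates and applying symmetries to them, we have $E(z)=(z,00,\dots,00)$. Fix $o\in\{0,1\}^\ell$, and let $O$ be a USO on whose tiles $G^o$ is constant.

Let $v$ be a vertex with $|v|\le1$. On the line of dimension $j$ through $v$ we have $G=E$. So $z_j(o_j)$ is constant on the intersection of this line with the tile of $v$, which forces $O(v)_j=o_j$. The tile of $v$ is thus $\{z\mid z_j(o_j)=v_j\text{ for all }j\in[d]\}$. Both $G^o$ and $E^o$ are constant on it, and they agree at $v$. We conclude that
$$G^o(z)=E^o(z)\quad\text{whenever } z_j(o_j)=1 \text{ for at most one } j\in[d].$$

Let $z\in\{00,01,10\}^d$. For any $k\in[\ell]$ and any value of $o_k$, we can choose the other entries of $o$ so that $z_j(o_j)=0$ for all $j\ne k$. Hence $G(z)=E(z)$.

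Finally, by Lemma 8, every output bit $f$ of $G$ or $E$ satisfies $f(11)=f(01)+f(10)-f(00)$ along every line. Induction on the number of coordinates equal to $11$ gives $G=E$. ∎

## 4 Optimality of the Universal Construction

**Theorem 11.** *For every sufficiently large $n$ there is an $n$-dimensional USO $K$ with the following property. If the output of a local rule of width at most $n-2$ contains $K$, then so does its input.*

**Corollary 12.** *For every sufficiently large $n$, local rules of width at most $d$ generate all $n$-dimensional USOs from the USOs of dimension less than $n$ if and only if $d\ge n-1$. In particular, no finite set of local rules generates all USOs from finitely many starting USOs.*

*Proof.* Width $n-1$ suffices by the universality theorem of [1]. If a sequence of rules of smaller width ends in $K$, then by Theorem 11 its starting USO contains $K$. That USO has dimension at least $n$. ∎

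To prove the theorem, we look at the two dimensions that a rule leaves alone. Let $K$ be a USO with dimensions $M\cup\{a,b\}$, where $a,b\notin M$. We write its vertices as $(v,\alpha,\beta)$, and say that such a vertex lies *above* the vertex $v$ of $Q_M$. The *section* of $K$ at $z\in\Omega^M$ is
$$K_z=\{r\in\Sigma^{\{a,b\}}\mid ur\in K\text{ for some }u\text{ with }z\in[u]\}.$$
By Lemma 2 it is a $2$-dimensional USO. For a vertex $v$, the section $K_v$ is the face above $v$.

**Definition 13.** A *factorization* of $K$ over $\{a,b\}$ consists of an admissible map $G:\Omega^M\to\Omega^\ell$ and a USO $L$ with $\ell$ dimensions besides $a$ and $b$, such that $K_z=L_{G(z)}$ for all $z\in\Omega^M$. We call $K$ *rigid* for $\{a,b\}$ if $G$ is an embedding in every factorization.

**Lemma 14.** *For every sufficiently large $n$, some $n$-dimensional USO is rigid for every pair of dimensions.*

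*Proof of Theorem 11.* Let $K$ be given by Lemma 14. Suppose that a local rule of width at most $n-2$ with map $G_0$ turns $L$ into $L'$, and that an embedding $E$ shows that $L'$ contains $K$. Then $H=(G_0\times\mathrm{id})\circ E$ maps every tile of $K$ into a tile of $L$.

At least two dimensions $a,b$ of $K$ are sent by $E$ to dimensions that the rule did not write. Reordering the dimensions of $L$ and applying symmetries to them does not affect whether $L$ contains $K$. We may thus assume that $H=G\times\mathrm{id}$, where the identity acts on $a$ and $b$ and $G$ is admissible.

If $ur\in K$ and $z\in[u]$, then $H$ maps $[ur]$ into a tile $[u'r]$ of $L$ with $G(z)\in[u']$. So $K_z\subseteq L_{G(z)}$, and equality holds because both sets have four elements. By rigidity, $G$ is an embedding. Then so is $H$, and $L$ contains $K$. ∎

The rest of this section proves Lemma 14. The main task is to prevent $G$ from sending two dimensions to the same dimension, as the bitwise sum $(z_i,z_j)\mapsto z_i\oplus z_j$ does. We first find a configuration that occupies five different dimensions in every USO in which it occurs. We then tie one copy of it to each pair of dimensions in $M$.

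### 4.1 Arcs

An edge of $Q_M$ is *live* if $z\mapsto K_z$ is injective on the line through its two endpoints. The sections along this line are determined by the $3$-face above the edge.

**Definition 15.** A vertex $v$ of $Q_M$ has *type* $AB\in\{0,1\}^2$ if the face above it is uniform with $O_a=A$ and $O_b=B$. An edge $\{v,w\}$ of $Q_M$ is an *arc* $v\to w$ if

- both endpoints have a type, and the type of $w$ follows that of $v$ in the cyclic order $00,01,11,10$, and
- the four parallel edges above $\{v,w\}$ are not all oriented the same way.

Exchanging $a$ and $b$ and then flipping $b$ advances every type by one step and preserves arcs. Flipping or mirroring a dimension of $M$ also preserves arcs. We use these operations to normalize.

Consider an $i$-edge $\{v,w\}$ whose endpoints have types $00$ and $01$, with $v_i=0$. Theorem 1, applied to $(v,\alpha,0)$ and $(w,\alpha,1)$, shows that $O_i$ above this edge is a function $h(\alpha)$ of $\alpha$ alone. Along the line, the section at $z$ has $O_a=0$ and $O_b=z_i(h(\alpha))$. It determines $z_i$ exactly if $h$ is not constant. This proves the following.

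**Observation 16.** *An edge whose endpoints have consecutive types is an arc if and only if it is live.*

**Lemma 17.** *In any USO, the arcs of a directed walk have pairwise different dimensions.*

*Proof.* Two consecutive arcs $u\to v\to w$ have different dimensions $i$ and $j$, since $u$ and $w$ have different types. Let $x$ be the fourth vertex of their square. We show that $u\to x\to w$. This suffices, since repeated exchanges of this kind would otherwise make two arcs of the same dimension consecutive.

We may assume that $u,v,w$ have types $00,01,11$. By the discussion above, after flipping $i$ or $j$ we have $O_i=\alpha$ above $\{u,v\}$ and $O_j=\beta$ above $\{v,w\}$.

Let $A,B,I,J$ be the values of $O_a,O_b,O_i,O_j$ at $(x,\alpha,\beta)$, viewed as functions of $(\alpha,\beta)$. Note that $I$ also gives $O_i$ above $w$, and $J$ also gives $O_j$ above $u$. We apply Theorem 1 to $(x,\alpha,\beta)$ and each of the vertices $(v,1-I,1-J)$, $(w,\alpha',\beta')$ and $(u,\alpha',\beta')$. With omitted arguments equal to $(\alpha,\beta)$, we obtain:

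1. Either $I=\alpha$ and $A=0$, or $J=\beta$ and $B=1$ (possibly both).
2. If $I\ne I(\alpha',\beta')$, then $\alpha\ne\alpha'$ and $A=1$, or $\beta\neq\beta'$ and $B=1$.
3. If $J\ne J(\alpha',\beta')$, then $\alpha\ne\alpha'$ and $A=0$, or $\beta\neq\beta'$ and $B=0$.

By (1), $AB=10$ never occurs.

Suppose that $AB=00$ at $(\alpha,\beta)$. By (1) and (2), $I$ is constant with value $\alpha$. At $(1-\alpha,0)$ and $(1-\alpha,1)$, statement (1) then gives $B=1$ and two different values of $J$. This contradicts (3).

Suppose that $AB=11$ at $(\alpha,\beta)$. By (1) and (3), $J$ is constant with value $\beta$. At $(0,1-\beta)$ and $(1,1-\beta)$, statement (1) then gives $A=0$ and two different values of $I$. This contradicts (2).

So $x$ has type $01$. If $I$ were constant, (1) would give $J(1-I,\beta)=\beta$ for both $\beta$, contradicting (3). If $J$ were constant, (1) would give $I(\alpha,1-J)=\alpha$ for both $\alpha$, contradicting (2). Hence both edges at $x$ are arcs. ∎

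### 4.2 The Spiral

Long directed walks do exist. Let $D$ be a linearly ordered set of dimensions. The *spiral* is the orientation with dimensions $D\cup\{a,b\}$ whose values at $(u,\alpha,\beta)$ are, modulo $2$,
$$O_a=\Big\lfloor\frac{|u|}2\Big\rfloor,\qquad O_b=\Big\lceil\frac{|u|}2\Big\rceil,\qquad O_k=c_k+\sum_{j\in D,\ j>k}u_j\quad(k\in D).$$
Here $c_k=\alpha$ if $|u|-u_k$ is even, and $c_k=\beta$ otherwise. No entry of $O$ depends on its own coordinate, so this is an orientation.

**Lemma 18.** *The spiral is a USO. Every edge of $Q_D$ is an arc towards its endpoint with more ones.*

*Proof.* The second claim is immediate from the formulas. For the first, suppose that two distinct vertices $(u,\alpha,\beta)$ and $(u',\alpha',\beta')$ violate Theorem 1. Then $u\neq u'$, since otherwise they agree in $O_a$ and $O_b$. Let $\Delta=\{k\mid u_k\ne u'_k\}$. The violation implies that
$$c_k+c'_k+|\{j\in\Delta\mid j>k\}|\equiv1 \pmod 2\quad\text{for all }k\in\Delta.$$
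So $c_k+c'_k$ alternates along $\Delta$. For our two vertices this sum depends only on $u_k$. Hence $u_k$ alternates along $\Delta$, and $|u|$ and $|u'|$ differ by at most one.

If $|u|=|u'|$, the vertices agree in $O_a$ and $O_b$, so $\alpha=\alpha'$ and $\beta=\beta'$. Then $c_k+c'_k=\alpha+\beta$ for all $k\in\Delta$. As $|\Delta|\ge2$, this sum does not alternate.

Otherwise, say $|u'|=|u|+1$. The largest $k\in\Delta$ then has $u_k=0$, so $|u|-u_k=|u'|-u'_k=|u|$. If $|u|$ is even, the vertices agree in $O_a$, so $\alpha=\alpha'$. If $|u|$ is odd, they agree in $O_b$, so $\beta=\beta'$. In both cases $c_k=c'_k$, and the congruence fails for $k$. ∎

We use the spiral with $|D|=5$. Above its two *ends* $u=00000$ and $u=11111$, it satisfies
$$O_a=0,\qquad O_b\equiv|u|,\qquad O_k\equiv\alpha+\sum_{j>k}u_j \pmod 2. \tag{$*$}$$

### 4.3 Rigidity for One Pair of Dimensions

Let $n$ be large, fix $a,b\in[n]$, and let $M=[n]\setminus\{a,b\}$. Fix a partition $M=Y_0\cup Y_1$ with $|Y_0|,|Y_1|\ge n/5$. In this subsection, we regard the vertices of $Q_M$ as subsets of $M$.

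**Placing the spirals.** For every two-element set $g\subseteq M$, choose a five-element set $D_g$ with $g\subseteq D_g\subseteq M$. For $\alpha\in\{0,1\}$, choose eight-element sets $N_g^\alpha\subseteq Y_\alpha\setminus D_g$ such that
$$|N^\alpha_g\cap N^\alpha_{g'}|\le2\quad\text{for }g\ne g'.$$
This can be done greedily. There are $\Omega(n^8)$ candidates, and each of the fewer than $n^2$ earlier choices excludes $O(n^5)$ of them. Pick an element $s_g^\alpha\in N_g^\alpha$, and put
$$p_g=N^0_g\cup N^1_g,\qquad q_g=p_g\cup D_g.$$
Define the faces
$$\Phi_g=\{v\mid p_g\subseteq v\subseteq q_g\},\qquad \Psi_g^\alpha=\{v\mid p_g\setminus\{s_g^\alpha\}\subseteq v\subseteq q_g\}.$$

Call a subset of $Y_\alpha$ *light* if it has at most $13$ elements and contains none of the sets $N_g^\alpha$. Let
$$Z_\alpha=\{v\mid v\cap Y_{1-\alpha}\text{ is light}\},\qquad C=Z_0\cap Z_1,\qquad Z=Z_0\cup Z_1\cup\bigcup_g\Phi_g.$$
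The set $Z_\alpha$ is a disjoint union of $O(n^{13})$ faces spanned by $Y_\alpha$. The set $C$ is closed under taking subsets, and it contains all sets of size at most two.

For $g'\ne g$ we have $|N^\alpha_{g'}\cap q_g|\le 2+5<8$. For $v\subseteq q_g$, the set $v\cap Y_\alpha$ is therefore light exactly if $N_g^\alpha\not\subseteq v$. It follows that:

- for fixed $\alpha$, the faces $\Psi^\alpha_g$ are disjoint from each other and from $Z_\alpha$;
- the faces $\Phi_g$ are disjoint from $Z_0\cup Z_1$;
- $\Psi_g^\alpha\setminus\Phi_g\subseteq Z_{1-\alpha}$.

**The orientation.** We construct a USO $K^{ab}$ in three steps.

*Step 1.* For $\alpha\in\{0,1\}$, define an orientation $U_\alpha$ of $Q_M$ as follows.

- Inside $Z_\alpha$, all edges with dimension in $Y_\alpha$ point upwards.
- Inside $\Psi_g^\alpha$, we set $U_\alpha(v)_k\equiv\alpha+|\{j\in v\cap D_g\mid j>k\}| \pmod 2$ for $k\in D_g$. Of the $s_g^\alpha$-edges of this face, exactly those at $p_g$ and $q_g$ point upwards.
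- All other edges point downwards.

The formula on $D_g$ describes a Klee–Minty cube [6]. It satisfies Theorem 1 in the largest dimension in which two vertices differ. By the product construction, $\Psi_g^\alpha$ carries a USO. We have thus reoriented disjoint faces of the canonical orientation by USOs, and $U_\alpha$ is a USO by Observation 3.

*Step 2.* At $(v,\alpha,\beta)$, orient the dimensions in $M$ by $U_\alpha(v)$ and set $O_a=0$. Set $O_b=|v|\bmod 2$ if $v\in Z$, and $O_b=0$ otherwise. This is a USO by two applications of the product construction.

*Step 3.* For each $g$, reorient the $7$-face above $\Phi_g$ by the spiral on $D_g\cup\{a,b\}$.

To see that Step 3 is valid, note that $|p_g|=16$ is even. By $(*)$, the old and the new USO on this face agree at the eight vertices above $p_g$ and $q_g$. Their remaining tiles therefore cover the same subset of $\Omega^7$. At the remaining vertices, all edges leaving the face point downwards, so their strings have identical digits in all other dimensions. Hence Observation 3 applies.

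The resulting USO $K^{ab}$ is canonical outside the vertex set $W^{ab}=Z\times\{0,1\}^2$.

**Lemma 19.** *Every $n$-dimensional USO $K$ that agrees with $K^{ab}$ on $W^{ab}$ is rigid for $\{a,b\}$.*

*Proof.* Let $(G,L)$ be a factorization. After applying symmetries to $L$ and to the target of $G$, we may assume that $G$ maps the vertex $\emptyset$ to $(00,\dots,00)$.

On the line of a live edge, $G$ is injective, so by Lemma 8 it maps this line onto a line by a symmetry. If one endpoint of the edge is mapped to a vertex of $Q_\ell$, then the edge is mapped to an edge of $Q_\ell$, which is live in $L$. All edges used below are live and connected to $\emptyset$ by live edges, so this applies to all of them.

*Regular edges.* Call a $k$-edge of $Q_M$ *regular* if every vertex $(v,\alpha,\beta)$ above its endpoints satisfies
$$O_a=0,\qquad O_b\equiv|v|\pmod 2,\qquad O_k=\chi_k(\alpha),$$
where $\chi_k(\alpha)=1$ if $k\in Y_\alpha$, and $\chi_k(\alpha)=0$ otherwise.

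Every edge with an endpoint in $C$ is regular. Indeed, $O_k$ is correct above that endpoint, and both endpoints lie in $Z_0\cup Z_1$. The $s_g^\alpha$-edges at $p_g$ and $q_g$ are regular as well, since they point upwards in $U_\alpha$ and downwards in $U_{1-\alpha}$.

Consider a square with dimensions $i,j$ and four regular edges. On the plane through it, the section at $z$ has $O_a=0$ and
$$O_b\equiv z_i(\chi_i(\alpha))+z_j(\chi_j(\alpha))+\text{const}\pmod 2.$$
As $\chi_i$ and $\chi_j$ are bijections, $z\mapsto K_z$ is injective on all eight lines of this plane. So $G$ is injective on them too. By Lemma 9, opposite edges of such a *regular square* are mapped to edges of the same dimension.

*Transporting dimensions.* Let $\sigma(k)$ be the dimension of the image of the edge $\{\emptyset,\{k\}\}$. Any $k$-edge inside $C$ is joined to this edge by a sequence of regular squares, obtained by removing the other elements one at a time. So it is mapped to dimension $\sigma(k)$.

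Now fix $g$ and drop it from the notation. Let $w\in\{p,q\}$, let $\alpha\in\{0,1\}$, and let $t\in N^\alpha\setminus\{s^\alpha\}$. Consider the $s^\alpha$-edges at the three vertices
$$w,\qquad w\setminus\{s^{1-\alpha}\},\qquad w\setminus\{s^{1-\alpha},t\}.$$
The first two edges span a regular square, because its two edges at $w$ are regular and its opposite corner $w\setminus\{s^0,s^1\}$ lies in $C$. The last two span a regular square, because three of its corners lie in $C$. The third edge lies inside $C$. Hence all three edges are mapped to dimension $\sigma(s^\alpha)$.

*Comparing two paths.* Walk from $p$ to $q$ by removing $s^0$ and $s^1$, adding the five elements of $D$, and then adding $s^1$ and $s^0$. The five middle edges lie inside $C$. By the above, each $k$-edge of this path is mapped to an edge of dimension $\sigma(k)$. The steps for $s^0$ and $s^1$ cancel, and so
$$G(p)\oplus G(q)=\bigoplus_{k\in D}e_{\sigma(k)},$$
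where $e_1,\dots,e_\ell$ are the unit vectors.

On the other hand, the spiral gives a directed walk of five arcs from $p$ to $q$. Since $G$ preserves types and live edges, Observation 16 shows that its image is a directed walk in $L$. By Lemma 17, $G(p)$ and $G(q)$ differ in five coordinates. Hence $\sigma$ is injective on $D\supseteq g$.

As $g$ was arbitrary, $\sigma$ is injective on $M$. All squares at $\emptyset$ are regular, so by Lemma 9 the restriction of $G$ to every plane through $\emptyset$ is an embedding. On all these planes, $G$ thus agrees with the embedding determined by its values on the lines through $\emptyset$. By Lemma 10, $G$ is this embedding. ∎

### 4.4 Rigidity for All Pairs

The sets $W^{ab}$ are small enough to be placed side by side.

*Proof of Lemma 14.* For every pair $\{a,b\}$, choose the partition $Y_0^{ab}\cup Y_1^{ab}$ of $[n]\setminus\{a,b\}$ independently and uniformly at random. Consider two parts belonging to different pairs. Each of the at least $n-4$ dimensions outside both pairs lies in both parts independently with probability $1/4$. By the Chernoff bound and a union bound, for large $n$ we can fix the partitions so that any two parts belonging to different pairs share at least $n/5$ dimensions. In particular, all parts have size at least $n/5$, and we can construct the USOs $K^{ab}$.

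Next, mirror each $K^{ab}$, together with $W^{ab}$, in an independent uniformly random subset of $[n]\setminus\{a,b\}$. Mirroring preserves the canonical orientation and rigidity, so Lemma 19 still holds.

Each $W^{ab}$ is a union of $O(n^{13})$ faces. Each of these faces fixes all but at most five coordinates of $Y_0^{ab}$ or of $Y_1^{ab}$. Two faces belonging to different pairs thus have at least $n/5-10$ fixed coordinates in common, and the values in these coordinates are independent and uniform. The two faces intersect with probability at most $2^{10-n/5}$.

There are $O(n^{30})$ such pairs of faces. For large $n$, some choice of mirrorings therefore makes the sets $W^{ab}$ pairwise disjoint. Observation 3 gives a USO that agrees with $K^{ab}$ on $W^{ab}$ for every pair. By Lemma 19, it is rigid for every pair. ∎

## 5 Universality by Undoing One Rule

We now use the identification rule of Example 7 and the following four rules with $\ell=1$. Here $\varepsilon$ is the empty string. The first two rules appear in [1].

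| Rule | $S^{(0)}$ | $S^{(1)}$ | $S^{(2)}$ | $S^{(3)}$ |
|---|---|---|---|---|
| Mirror | $2$ | $3$ | $0$ | $1$ |
| Facet | $\varepsilon$ | $\varepsilon$ | $\emptyset$ | $\emptyset$ |
| Gate | $001,003,210,230,020,202$ | all of $\{1,3\}^3$ | $122,322$ | $\emptyset$ |
| Split | $01,03$ | $10,30$ | $21,23$ | $12,32$ |

In each case, $S^{(0)}\cup S^{(2)}$ and $S^{(1)}\cup S^{(3)}$ are disjoint unions and form USOs, so these are local rules.

Suppose that a USO is the result of applying the split rule to some set of strings $K$. To *unsplit* it means to replace it by $K$. Since the four lists are non-empty and disjoint, $K$ can be read off string by string. It is always a USO: the map $G(z,z')=(z(0),z'(0))$ of the split rule is onto, so the tiles of $K$ form a partition whenever their preimages do.

**Theorem 20.** *Start with the $1$-dimensional USO $\{0,2\}$.*

*(a) The mirror, facet, gate and identification rules generate exactly the USOs in which every upwards edge is flippable.*

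*(b) These four rules together with unsplitting generate all USOs.*

The USOs in (a) include all those obtained by reversing a matching in the canonical orientation. There are $n^{\Omega(2^n)}$ of these in dimension $n$ [9]. The intermediate USOs in our proof can have much larger dimension than the target.

### 5.1 Subcube Partitions and Formulas

A *subcube partition* $P$ is a partition of the vertices of $Q_m$ into faces, which we write as strings over $\{0,1,*\}$. Let $\langle P\rangle$ be the orientation in which exactly the edges inside these faces point upwards. Its strings arise from those of $P$ by writing $0$ for $0$, writing $2$ for $1$, and writing $1$ or $3$ for each $*$.

By Observation 3, $\langle P\rangle$ is a USO, and all its upwards edges are flippable. Conversely, suppose that all upwards edges of a USO $O$ are flippable. Then $O$ is constant on the face spanned by the upwards edges at any vertex, and these faces partition the cube. The USOs in Theorem 20(a) are therefore exactly the USOs $\langle P\rangle$.

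A *formula* is built from variables, the constant $0$, negation, and a gate $\Gamma$ with three arguments. The gate is described by the subcube partition
$$\{*11,\ 00*,\ 1{*}0,\ 010,\ 101\}.$$
It has value $1$ on the face $*11$, and value $0$ elsewhere.

On a given input, a formula *reads* a set of variables. A variable reads itself, the constant reads nothing, and $\neg\varphi$ reads what $\varphi$ reads. For a gate, take the face that contains the values of its three arguments. The gate reads everything that is read by the arguments in the fixed positions of this face.

Thus $\varphi\wedge\psi:=\Gamma(0,\varphi,\psi)$ is a conjunction that always reads $\varphi$, and reads $\psi$ only if $\varphi=1$. The formula
$$\mathrm{if}(\varphi;\psi_0,\psi_1):=\neg\big(\neg(\neg\varphi\wedge\psi_0)\wedge\neg(\varphi\wedge\psi_1)\big)$$
is a case distinction. If $\varphi$ has value $c$, it takes the value of $\psi_c$ and reads exactly what $\varphi$ and $\psi_c$ read.

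**Lemma 21.** *Let $P$ be a subcube partition of $Q_m$, and let $f:\{0,1\}^m\to\{0,1\}$ be constant on each face of $P$. Then some formula computes $f$ and reads, on every input $x$, exactly the variables fixed by the face of $P$ containing $x$. It can be chosen so that all $m$ variables occur in it.*

*Proof.* We use induction on $m$. For $m=0$, take $0$ or $\neg0$.

For $m>0$, write $x=(x',x_m)$. Let $P_c$ and $f_c$ be the restrictions of $P$ and $f$ to the facet $x_m=c$. Let $e(x')=1$ if $(x',0)$ and $(x',1)$ lie in the same face of $P$, and $e(x')=0$ otherwise. The function $e$ is constant on the faces of $P_0$ and on those of $P_1$. Let $\eta_c$ and $\varphi_c$ be formulas for $(P_c,e)$ and $(P_c,f_c)$, respectively. We take
$$\mathrm{if}\big(\Gamma(x_m,\eta_0,\eta_1);\ \mathrm{if}(x_m;\varphi_0,\varphi_1),\ \varphi_0\big).$$

If $e(x')=1$, the arguments of the displayed gate lie in $*11$. The formula has value $f_0(x')=f(x)$, and it reads what $\eta_0$, $\eta_1$ and $\varphi_0$ read. The faces of $P_0$ and $P_1$ containing $x'$ coincide, so this is the required set.

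If $e(x')=0$, let $c=x_m$. The arguments of the gate lie in $00*$ for $c=0$, and in $1{*}0$ for $c=1$. The formula has value $f_c(x')$, and it reads $x_m$ together with what $\eta_c$ and $\varphi_c$ read. This is again the required set. ∎

### 5.2 From Formulas to Rules

*Proof of Theorem 20.* (a) We have $\{0,2\}=\langle\{0,1\}\rangle$. Each of the four rules turns a USO $\langle P\rangle$ into a USO $\langle P'\rangle$, acting on the faces as follows.

- The mirror rule exchanges $0$ and $1$ in one position.
- The facet rule restricts the partition to the facet in which one position is $0$.
- The gate rule replaces $*$ by $***$, replaces $1$ by $*11$, and replaces $0$ by each of $00*$, $1{*}0$, $010$, $101$.
- The identification rule restricts the partition to the points in which two positions are equal. The new position is fixed if at least one of the old ones was.

Say that a formula *describes* $P$ if on every input it reads exactly the variables fixed by the face containing that input. Suppose that $\varphi$ describes $P$. In the four cases above, $P'$ is described by the formula obtained by substituting $\neg t$, $0$, or $\Gamma(t_1,t_2,t_3)$ for a variable $t$, or by identifying two variables, respectively. Here $t_1,t_2,t_3$ are new variables.

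A single variable describes $\{0,1\}$. Every formula arises from a single variable by these operations: grow its tree from the root with distinct variables at the leaves, and then identify variables. A formula describes at most one partition. By Lemma 21, every $\langle P\rangle$ is therefore generated.

(b) Let $K$ be an $n$-dimensional USO. Its tiles form a subcube partition $P$ of $\Omega^n=\{0,1\}^{2n}$, in which the digits $0,1,2,3$ correspond to $0*$, $*0$, $1*$, $*1$. So $\langle P\rangle$ is the result of splitting every dimension of $K$. We generate $\langle P\rangle$ by (a) and unsplit $n$ times. ∎

## 6 Open Questions

**Small Dimensions.** Our construction needs room for many disjoint pieces. From which dimension on is width $n-1$ necessary, and is there a rigid USO given by a closed formula?

**Typical USOs.** Theorem 11 concerns specially constructed USOs, while Theorem 20 shows that $n^{\Theta(2^n)}$ USOs need only width $3$. Which width does a uniformly random USO need? The same question can be asked for acyclic USOs and for those arising from P-matrices.

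**Conditional Operations.** Unsplitting is one conditional operation that makes a finite set of rules universal. Does flipping a single flippable edge have the same effect? Our invariant does not decide this, since such a flip can create a copy of the rigid USO.

**Intermediate Dimensions.** The proof of Theorem 20 passes through dimension at least $2n$. Do finitely many rules and their inverses generate all $n$-dimensional USOs without leaving dimension $n+O(1)$, if only rules whose input is determined by their output may be undone?
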